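# Segmenting Markets on Undirected Capacitated Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that cannot set prices can still restrict who trades with whom. Banerjee, Gollapudi, Kollias and Munagala studied how to use this power to increase the volume of trade, and asked what happens under flow constraints. We study this question for one good traded over an undirected network with link capacities and no transport costs. There are $N$ agent types with arbitrary supply and demand curves, and prices are competitive. Our benchmark is the largest volume of mutually beneficial trades that a fully informed planner could ship.

In the worst case, the unsegmented market falls short of this benchmark by a factor $\Theta(N)$, and the best partition into pools by a factor $\Theta(\log N)$. Our main result is that a platform that may set a quota on each link loses a factor of at most $2^{O(2^{\log^* N})}$. This grows more slowly than every fixed iterate of the logarithm. No constant bound is possible: some markets force a loss of $\Omega(\log^* N)$. For step curves the quotas can be computed in polynomial time. The same method approximates the undirected Maximum Skew Disjoint Paths problem.

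**Keywords:** market segmentation, directed discovery, flow constraints, stable allocations

## 1. INTRODUCTION

In markets for energy, freight and bandwidth, goods reach buyers over links of limited capacity. The operator of such a market often decides how much of each link is offered, and leaves prices to the traders. We consider markets with four features:

i. Agents have public types and private reservation prices.

ii. Every trade uses capacity in a shared network.

iii. The platform controls how much of each link is visible to the market.

iv. Prices clear the visible market. The platform neither sets them nor pays subsidies.

Banerjee et al. [1] introduced segmentation under endogenous prices, with a compatibility graph in place of (ii). Their motivation was that visibility might do the work of price discrimination when the latter is unavailable. Their first open question concerns flow constraints, such as those of an electricity market.

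Under link capacities alone, full visibility maximizes welfare. We therefore focus on their other objective, *throughput*, which is the volume of trade. Here capacities change the problem sharply, because one long and lucrative trade can crowd out many short ones. We ask: *how much of the throughput available with full information and full price control can be recovered through visibility alone?*

### 1.1 Our Model and Results

**Networks and plans:** There are $N$ types of non-atomic buyers and sellers, attached to an undirected network. Goods may pass through intermediate nodes at no cost. A *plan* gives each link a quota between zero and its capacity. The *open market* offers every link in full. A *pooling* partitions the nodes, offers the links inside each part in full, and hides the others.

**Benchmark:** The *first best*, $\mathrm{OPT}$, is the largest volume of trades that can be shipped when each buyer's value is at least her own seller's cost. No plan exceeds it. Our guarantees are therefore also approximation ratios against the best plan.

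**Summary of results.**

- (Sections 4.3 and 5.1) The open market has throughput $\Omega(\mathrm{OPT}/N)$, and some pooling has throughput $\Omega(\mathrm{OPT}/\log N)$. Both bounds are tight.
- (Section 4.5) Some plan has throughput at least $\mathrm{OPT}/2^{O(2^{\log^* N})}$.
- (Section 5.2) In some markets every plan has throughput $O(\mathrm{OPT}/\log^* N)$.
- (Section 4.6) For step curves with rational data, our plan can be found in polynomial time. We also obtain a $2^{O(2^{\log^* k})}$ approximation for undirected Maximum Skew Disjoint Paths with $k$ terminal pairs.

Here $\log^* N$ is the number of times $\log_2$ must be applied to $N$ to reach a value of at most 1. The two bounds for general plans do not match, but both depend on $N$ only through $\log^* N$. In the model of [1], pools are within a constant factor of arbitrary visibility graphs. Under flow constraints they are not.

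The key technique is a reduction of the problem to an exponentially smaller copy of itself. We pair up trades whose paths touch, and record only the scale of the difference between their prices. We treat these scales as the prices of a new instance and solve it recursively. A stable matching among paths then converts a solution for scales into a solution for prices (Lemma 4.7).

### 1.2 Related Work

The closest work is [1], which gives constant-factor approximations for bipartite compatibility graphs without capacities. That model forbids resale, so it is not a special case of ours. Later work on buyer–seller networks lets the platform set commissions [2] or add links [10]. Our equilibrium is the spatial price equilibrium of Samuelson [18], with capacities in place of transport costs. Transmission switching [12] also removes links, but does so to reduce cost under the physical laws of power flow. We know of no earlier throughput guarantee for our setting.

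The first best is a multicommodity flow in which source $i$ may serve sink $j$ whenever $i\le j$. Chekuri et al. [7] prove a logarithmic flow–cut gap for this pattern, and Chekuri and Madan [8] give a 2 approximation for its undirected multicut problem. We compare the flow with equilibria rather than with cuts. Marx and Wollan [17] study disjoint paths under the same pattern. They prove W[1]-hardness and, for a broader class of patterns, find $\Omega(\log\log\nu)$ paths in polynomial time when $\nu$ exist.

Several of our tools are borrowed. Lemma 4.1 adapts the median-price argument of [1, Theorem 4.2]. Recursion on the position at which two numbers differ is familiar from deterministic coin tossing [9] and private learning of thresholds [5]. The use of stable matchings to untangle paths follows the stable-marriage view of Pym's linkage theorem (see [13]). The random sequences in Section 5.2 come from [15, 16].

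## 2. MOTIVATING OUR PROBLEM

Consider towns $1,\dots,k$. Town $s$ has $k$ units of supply at cost $s+\frac13$ and $k$ units of demand at value $s-\frac13$. No trade is possible within a town, but every town can sell to every higher one.

**The line.** Join consecutive towns by links of capacity 1. Each town can sell one unit to the next, so $\mathrm{OPT}\ge k-1$. The open market instead ships a single unit from town 1 to town $k$, which fills every link. The pools $\{1,2\},\{3,4\},\dots$ restore a volume of $\lfloor k/2\rfloor$.

**The harmonic network.** Join every two towns $s<t$ by a link of capacity $1/(t-s)$. Using each link for a direct trade gives
$$\mathrm{OPT}\ge\sum_{d=1}^{k-1}\frac{k-d}{d}\ge k\ln k-k.$$
Inside a pool, a town's imports largely cancel its exports. We show in Section 5.1 that every pooling trades at most $\pi k/2$. Yet the plan that shows only the links from even towns to higher odd towns trades $\Omega(k\log k)$.

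That plan keeps many prices within one connected market, while preventing short trades from merging into long ones. Our aim is to achieve this in every network.

## 3. PROBLEM FORMULATION

The network is a finite undirected graph $G=(V,E)$ with finite link capacities $u_e$. Each supply type $j\in\mathcal S$ and demand type $i\in\mathcal D$ is a node of degree one. The other nodes are *junctions*, and $N=|\mathcal S|+|\mathcal D|\ge2$. In Section 2 the towns are junctions, with types attached by links of capacity $k$.

Each type is a finite mass of agents with bounded reservation prices. The supply curve $F_j(p)$ is the mass of type $j$ with cost at most $p$. The demand curve $H_i(p)$ is the mass of type $i$ with value at least $p$. We write $F_j^<$ and $H_i^>$ for the versions with strict inequalities.

### 3.1 Equilibrium and Objectives

A *plan* is a vector of quotas $0\le x_e\le u_e$. An *equilibrium* consists of prices $p:V\to\mathbb R$ and a flow within the quotas, conserved at junctions, such that:

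**(E1)** Type $j\in\mathcal S$ sends between $F_j^<(p(j))$ and $F_j(p(j))$. Type $i\in\mathcal D$ receives between $H_i^>(p(i))$ and $H_i(p(i))$.

**(E2)** A link whose ends have different prices carries its full quota toward the higher price.

These are the optimality conditions for maximizing welfare within the quotas, so equilibria exist.

**Throughput.** The throughput $\mathcal T(x)$ is the largest total amount sold in an equilibrium of plan $x$. Thus, as in [1], ties are resolved in favor of trade.

**First best.** A *trade* consists of a seller, a buyer whose value is at least that seller's cost, and a path between their types. We define $\mathrm{OPT}$ as the supremum mass of a collection of trades in which each agent appears at most once and each link $e$ is used by mass at most $u_e$. Trades in opposite directions both consume capacity.

An equilibrium flow decomposes into cycles and paths along which prices never fall. Hence $\mathcal T(x)\le\mathrm{OPT}$ for every plan.

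## 4. SEGMENTATION ALGORITHMS

We first replace the market by a weighted family of closed walks. One pairing step then gives the bound for pools. Applying that step recursively gives the main theorem.

### 4.1 From Curves to Loops

**LEMMA 4.1.** *There are thresholds $c_j$ and $r_i$, and weighted paths from supply types to demand types, with the following properties. The paths respect the capacities and have total weight at least $\mathrm{OPT}/9$. Every path from $j$ to $i$ has $c_j\le r_i$. The weight leaving $j$ is at most $F_j(c_j)$, and the weight entering $i$ is at most $H_i(r_i)$.*

PROOF. Take feasible trades of mass at least $\frac89\mathrm{OPT}$. Let $m_j$ and $m_i$ be the amounts traded by each type, and ignore types that do not trade. Put
$$c_j=\min\{p:F_j(p)\ge m_j/4\},\qquad r_i=\max\{p:H_i(p)\ge m_i/4\}.$$
At most a quarter of the trades have a seller with cost below her type's threshold. At most a quarter have a buyer with value above her type's threshold. Every other trade satisfies $c_j\le\text{cost}\le\text{value}\le r_i$. Keep the paths of these trades and divide their weights by 4. □

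The *load* of a walk is the vector counting its traversals of each link. A *loop* is a closed walk $A$ with a nonnegative integer $\operatorname{key}(A)$. For a finite weighted family, *weight* means total weight and *load* means the weighted sum of loads. Two walks *touch* if they share a node.

Let $q_0<\dots<q_{k-1}$ be the distinct thresholds $c_j$, so that $k\le N$. Turn each path of Lemma 4.1 into a loop by walking there and back, and halve its weight. If the path starts at a type with $c_j=q_t$, give the loop key $t$. Call the resulting family $\mathcal L_0$. It has weight at least $\mathrm{OPT}/18$, and its load $\lambda_0$ equals that of the paths. A loop with key $t$ contains both sellers and buyers who accept the price $q_t$.

**Definition 1.** *Fix a family of loops and a labeling $p:V\to\mathbb Z_{\ge0}$. A* route *is a triple $(A,P,B)$. Its* source *$A$ and* sink *$B$ are loops of the family, possibly equal, and $P$ is a walk from a node of $A$ to a node of $B$. We require that:*

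1. *$p$ is constant on $A$, constant on $B$, and non-decreasing along $P$;*
2. *$\operatorname{key}(A)\le p(A)$ and $p(B)\le\operatorname{key}(B)$.*

*The load of the route is the sum of the loads of $A$, $P$ and $B$. Its* depth *is the number of distinct labels on $P$. A* routing *is one labeling together with a weighted family of routes. Its depth is the largest depth of a route.*

**LEMMA 4.2.** *A routing of $\mathcal L_0$ with weight $W$ and load at most $\lambda_0$ yields a plan with throughput at least $W$.*

PROOF. Give each node with label $t$ the price $q_{\min(t,k-1)}$. For each route $(A,P,B)$, send its weight from the supply node $j$ of $A$ to the demand node $i$ of $B$, along $A$, $P$ and $B$. Prices never fall on the way. The price of $j$ is at least $c_j$, and the price of $i$ is at most $r_i$.

Set each quota equal to the magnitude of the net flow on the link. Then (E2) holds. The load bound on the link of $j$ shows that $j$ sends at most $F_j(c_j)$, so it sends no more than its supply at its current price. Lower that price until (E1) holds for $j$. This preserves (E2), since the link of $j$ carries its full quota away from $j$. Symmetrically, raise the prices of the demand nodes. We obtain an equilibrium of volume $W$. □

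### 4.2 Pairing Loops

A *block* of height $h$ is a set $\{a2^h,\dots,(a+1)2^h-1\}$ with $a\in\mathbb Z_{\ge0}$. Distinct blocks of equal height are disjoint and naturally ordered. The *middle* of a block is the largest element of its lower half, or its only element if $h=0$.

**Definition 2.** *A* compound *is either one loop, or two touching loops with different keys spliced into one closed walk. Its* height *$h(X)$ is the least height of a block containing its keys.*

**LEMMA 4.3.** *Every family of loops yields a family of compounds with the same load and at least half the weight, such that:*

*(∗) If $X$ and $X'$ touch, all their keys lie in one block of height $\max(h(X),h(X'))$.*

PROOF. While two touching loops with different keys both have weight left, choose such a pair of greatest height. Form their compound, give it the smaller of the two remaining weights, and subtract this weight from both loops. At the end, each loop with weight left becomes a compound by itself. The claims on load and weight are immediate.

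Suppose a loop $A$ of $X$ touches a loop $A'$ of $X'$, and $X$ was formed no later than $X'$. Both loops had weight left just before $X$ was formed. By the greedy rule, or by the stopping rule if $X$ is a single loop, their keys lie in one block of height $h(X)$. The enclosing block of height $\max(h(X),h(X'))$ contains the remaining keys as well. □

### 4.3 Open Markets and Pools

An equilibrium trades at least as much as any single posted price would allow.

**LEMMA 4.4.** *Fix a plan $x$ and a price $q$. Suppose a flow of value $W$ respects the quotas, sends at most $F_j(q)$ from each $j$, and delivers at most $H_i(q)$ to each $i$. Then $\mathcal T(x)\ge W$.*

PROOF. Fix equilibrium prices, and take an equilibrium flow of largest volume at those prices. Call a supply node *slack* if it has price $q$ and sends less than $F_j(q)$. Let $X$ contain all nodes priced below $q$, and all nodes reachable from a slack node along residual arcs between nodes of price $q$.

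Every demand node in $X$ receives at least $H_i(q)$. This follows from (E1) if its price is below $q$, and from maximality otherwise. Every supply node outside $X$ sends at least $F_j(q)$. Every link leaving $X$ carries its full quota outward.

Total purchases equal the purchases in $X$, plus the sales outside $X$, plus the flow leaving $X$. They are therefore at least
$$\sum_{i\in\mathcal D\cap X}H_i(q)+\sum_{j\in\mathcal S\setminus X}F_j(q)+\sum_{e\text{ leaving }X}x_e.$$
This is the capacity of a cut for the given flow, so it is at least $W$. □

**THEOREM 4.5.** *The open market has throughput at least $\mathrm{OPT}/(9N)$. Some pooling has throughput at least $\mathrm{OPT}/\big(36(\lceil\log_2N\rceil+1)\big)$.*

PROOF. For the first claim, group the paths of Lemma 4.1 by their threshold $c_j$, and apply Lemma 4.4 to the heaviest group.

For the second, apply Lemma 4.3 to $\mathcal L_0$. The compounds have weight at least $\mathrm{OPT}/36$, and at most $\lceil\log_2N\rceil+1$ heights occur. Keep the compounds of the height $h$ that carries most weight. Make each connected component of their union a pool, and every other node a singleton pool.

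By (∗), the keys in a pool lie in one block of height $h$. Let $t$ be its middle. Each compound in the pool has a loop with key at most $t$ and a loop with key at least $t$. It can therefore carry its weight from sellers to buyers who accept $q_t$. The total load is at most $\lambda_0$, so Lemma 4.4 applies to each pool. □

### 4.4 Lifting a Routing

Theorem 4.5 discards all heights but one. To use many heights at once, we regard each compound as a loop *whose key is its height*. This replaces $k$ keys by $\lceil\log_2k\rceil+1$ keys. We now show how to return from the smaller instance to the original one.

We need a known result on non-bipartite stable allocations. See [4] for existence and [3, 11] for algorithms.

**THEOREM 4.6 (stable allocations).** *Take a finite multigraph without self-loops. Each vertex $T$ has a weight $w_T\ge0$ and a strict ranking of its incident edges. There are edge values $y_e\ge0$ with $\sum_{e\ni T}y_e\le w_T$ such that every edge is covered by one of its ends. Here $T$* covers *$e$ if the edges that $T$ ranks at least as high as $e$ have total value $w_T$. For rational weights, such values can be found in polynomial time.*

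Parallel edges reduce to the simple case by the gadget of [6]. Replace an edge $TT'$ by a cycle $z_0,\dots,z_5$ of new vertices with a weight $M$ exceeding all the original weights. Each $z_i$ ranks its successor first. Add edges $Tz_0$ and $T'z_3$, which inherit the old edge's ranks at $T,T'$ and are ranked second at $z_0,z_3$. Stability saturates all six new vertices, so these two edges get equal values. If neither $T$ nor $T'$ covered its new edge, that value would be $M$, which is impossible.

Our main structural result is the following.

**LEMMA 4.7.** *Let compounds satisfying (∗) be formed from a family $\mathcal L$. Suppose the compounds, keyed by height, have a routing with weight $W$, load at most $\lambda$ and depth at most $n$. Then $\mathcal L$ has a routing with weight at least $W/(192\cdot4^n)$, load at most $\lambda$ and depth at most $2n+1$.*

The idea is that a loop with key in a block $I$ can sell at $\max I$ or buy at $\min I$. A route of compounds carries this option through larger and larger blocks. When two routes meet with different blocks, the lower one can sell to the higher one.

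PROOF. Let $\ell$ be the given labeling. Each route $(X,P,Y)$ has $h(X)\le\ell(X)$ and $\ell(Y)\le h(Y)$.

First suppose that routes with $\ell(Y)=h(Y)$ carry at least half the weight. If two of their sinks touch, they have the same label and hence the same height. By (∗), their keys lie in the same block of that height. We may thus label every such sink by the middle of its block. Each sink becomes a route of depth 1 from its lower loop to its higher loop, with a one-node walk between them. This at most doubles its load. After halving the weights we have weight at least $W/4$, which suffices.

Otherwise keep only the routes with $\ell(Y)<h(Y)$. Their weight is $W_1\ge W/2$. The rest of the proof has three parts: protecting the sources, resolving crossings, and assigning labels.

The *track* of a route $R=(X,P,Y)$ goes once around $X$, then along $P$, then once around $Y$. Let $A_R$ be a loop of $X$ containing the first node of the track, and let $a_R$ be its key. For a node $v$, let $I_R(v)$ be the block of height $\ell(v)$ containing $a_R$.

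On $X$ this block is constant and contains all keys of $X$. Call it the *home* of $R$. By (∗):

**(P1)** Routes whose sources touch have the same home.

Every track also has two further properties.

**(P2)** Its blocks are nested, grow along the track, and take at most $n$ values.

**(P3)** It ends with a round of a compound on which $\ell$ is constant. That compound has a loop, the *target*, whose key lies outside the track's last block.

Property (P3) holds because $h(Y)>\ell(Y)$, so the two keys of $Y$ lie in different blocks of height $\ell(Y)$.

**Protecting the Sources.**

Give each route a budget of twice its weight. Process the routes one at a time, moving the weight of each route $R$ along its track. Suppose the moving weight is at a node $v$ in the source of some route $R'$, where $R'$ has budget left and its home differs from $I_R(v)$. Stop as much of the weight as that budget allows, and charge it to $R'$. Any remaining weight moves on only when no such $R'$ is left at $v$.

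A stopped piece gets a new track. It follows the old track up to the stopping point, and then goes once around the source of $R'$. It keeps the source, home, loop $A_R$ and blocks of $R$. Properties (P2) and (P3) still hold, with target $A_{R'}$. Weight that is never stopped forms one more piece, with the original track. By the budgets, the tracks of all pieces have load at most $3\lambda$.

The total charge is at most $W_1$. Hence the routes whose budgets run out have weight at most $W_1/2$. Discard all pieces of those routes.

Now declare each block *active* independently with probability $1/2$. Keep a remaining piece if its home is active and, in case it was stopped by $R'$, the home of $R'$ is inactive. These two blocks are different, since only the first contains $a_R$. So each remaining piece is kept with probability at least $1/4$. Fix an outcome that keeps weight at least $W_1/8$.

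From now on a track $T$ means a kept piece, and we write $A_T$, $a_T$ and $I_T$ accordingly. We claim:

**(P4)** If $T$ visits a node $v$ in the source of a track $T'$, then $I_T(v)$ is the home of $T'$.

The route that $T'$ came from never ran out of budget. So the claim holds for every visit made before $T$ was stopped, and for all visits if it was never stopped. Any other visit lies in the source of the route that stopped $T$. By (P1), that route would have the same home as $T'$. But the first home is inactive and the second is active, so this case cannot occur.

**Resolving Crossings.**

Form a multigraph whose vertices are the tracks, with their weights. Whenever $T$ and $T'$ both visit a node $v$ and $I_T(v)\ne I_{T'}(v)$, add an edge between them *at $v$*. Track $T$ ranks its edges by the time it first visits their nodes, earliest first. Among edges at one node, it prefers larger $|a_T-a_{T'}|$. Remaining ties are broken arbitrarily. Take values $y$ from Theorem 4.6.

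An edge $e$ at $v$ with $y_e>0$ gives a *pair* of weight $y_e$, consisting of both tracks cut at their first visits to $v$. The unallocated weight of a track is *complete*. The pairs and complete tracks together have weight at least $W_1/16$.

Say that $T$ *passes* $v$ if it visits $v$ and either has complete weight, or belongs to a pair at a node that it first visits later than $v$. A track that passes $v$ covers no edge at $v$. By (P4), there are no edges at nodes of sources. So every cut occurs after the track's first round, and every track passes all nodes of its source.

We claim that each node $v$ has a block $J(v)$ of height $\ell(v)$ such that:

**(P5)** Every track $T$ passing $v$ has $I_T(v)=J(v)$. Every pair $(T,T')$ at $v$ with $a_T<a_{T'}$ has $I_T(v)\le J(v)\le I_{T'}(v)$.

Treat a passing track as a degenerate pair $(T,T)$. Each pair at $v$ then spans an interval in the ordered set of blocks of height $\ell(v)$. Suppose two such intervals are disjoint, say
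$$I_{T_1}(v)\le I_{T_2}(v)<I_{T_3}(v)\le I_{T_4}(v).$$
Then there is an edge $e$ between $T_1$ and $T_4$ at $v$. Either $T_1$ passes $v$, or it has positive value on its edge to $T_2$ at $v$. In the second case it ranks that edge below $e$, because $a_{T_1}<a_{T_2}<a_{T_4}$. In both cases $T_1$ does not cover $e$. By symmetry neither does $T_4$, a contradiction.

The intervals therefore intersect pairwise, and so have a common element. This proves (P5). If there are no intervals at $v$, choose $J(v)$ arbitrarily.

**Assigning Labels.**

Mark each block *selling* or *buying*, independently and uniformly. Define
$$p(v)=\begin{cases}\max J(v)&\text{if }J(v)\text{ is selling},\\ \min J(v)&\text{if }J(v)\text{ is buying}.\end{cases}$$

Consider a pair $(T,T')$ at $v$ with $a_T<a_{T'}$. It *succeeds* if all blocks of $T$ up to and including $I_T(v)$ are selling, and all blocks of $T'$ up to and including $I_{T'}(v)$ are buying. By (P2), these are two sets of at most $n$ blocks, lying inside the disjoint blocks $I_T(v)$ and $I_{T'}(v)$. So the pair succeeds with probability at least $4^{-n}$.

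Suppose it does. By (P5), each node $z$ before $v$ on $T$ has label $\max I_T(z)$, and each node $z$ before $v$ on $T'$ has label $\min I_{T'}(z)$. Moreover,
$$\max I_T(v)\le p(v)\le\min I_{T'}(v).$$
Indeed, $J(v)$ is the selling block $I_T(v)$, the buying block $I_{T'}(v)$, or a block strictly between them.

So labels never fall if we follow $T$ to $v$ and then follow $T'$ backward. The label is constant and at least $a_T$ on $A_T$. It is constant and at most $a_{T'}$ on $A_{T'}$. We obtain a route from $A_T$ to $A_{T'}$ of depth at most $2n+1$.

Next consider a complete track $T$ with target $B$. It passes all of its nodes. If $\operatorname{key}(B)$ is above its last block, it succeeds when all its blocks are selling. Following the track then gives a route from $A_T$ to $B$. If $\operatorname{key}(B)$ is below its last block, it succeeds when all its blocks are buying. Following the track backward then gives a route from $B$ to $A_T$. By (P3), one of these cases applies. The success probability is at least $2^{-n}$, and the depth is at most $n$.

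Some marking therefore yields routes of weight at least $4^{-n}W_1/16$. The source and sink of each new route come from separate portions of the tracks used to build it. Its load is thus at most twice theirs, and the total load is at most $6\lambda$. Divide all weights by 6, and use $W_1\ge W/2$. □

### 4.5 General Plans

For $d\ge0$, define
$$\alpha_d=2^{\,4\cdot2^d+7d}.$$

**LEMMA 4.8.** *Let a family of loops have weight $W$, load at most $\lambda$, and keys in $\{0,\dots,k-1\}$. Then it has a routing with load at most $\lambda$ and weight at least $W/\alpha_{\log^*k}$.*

PROOF. Let $t_0=3$ and $t_{d+1}=2^{t_d-1}$. We show by induction that for $k\le t_d$ there is a routing with load at most $\lambda$, weight at least $W/\alpha_d$, and depth at most $n_d=2^{d+1}-1$.

For $d=0$, label every node by the key that carries most weight. Each loop with that key is a route from itself to itself. Halving the weights restores the load bound, and leaves weight at least $W/6\ge W/\alpha_0$.

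For $k\le t_{d+1}$, apply Lemma 4.3. The heights lie in $\{0,\dots,t_d-1\}$, so the induction hypothesis applies to the compounds. Lemma 4.7 then gives depth at most $2n_d+1=n_{d+1}$. The weight falls by a total factor of at most
$$2\cdot\alpha_d\cdot192\cdot4^{n_d}=96\cdot2^{4\cdot2^d}\alpha_d\le\alpha_{d+1}.$$

Finally, let $\tau_0=1$ and $\tau_{d+1}=2^{\tau_d}$. Induction gives $t_d\ge\tau_d+2$. For $d=\log^*k$ we therefore have $k\le\tau_d\le t_d$. □

Applying Lemma 4.8 to $\mathcal L_0$, and then Lemma 4.2, gives our main theorem.

**THEOREM 4.9.** *Every market on an undirected capacitated network, with $N$ types and arbitrary curves as in Section 3, has link quotas $x$ such that*
$$\mathcal T(x)\ \ge\ \frac{\mathrm{OPT}}{18\,\alpha_{\log^*N}}\ =\ \frac{\mathrm{OPT}}{2^{O(2^{\log^*N})}}.$$

To see how slowly the loss grows, fix $r$ and let $L$ be the $r$-fold logarithm of $N$. Then $2^{\log^*N}\le2^{r+\log^*L}=o(\log L)$. So the loss is $L^{o(1)}$.

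If all capacities and curve values are integers, the quotas can be integers too. In Lemma 4.2, replace the flow by an integral maximum flow along non-decreasing prices, bounded by the capacities and by supply and demand at those prices. When links are bundles of unit circuits, the plan is then a visibility subgraph: each circuit is either shown or hidden.

### 4.6 Efficient Algorithms

**THEOREM 4.10.** *For explicitly given step curves and rational data, a plan meeting the bound of Theorem 4.9 can be computed in polynomial time.*

PROOF. The first best is a multicommodity flow linear program, with one commodity per reservation cost. This gives $\mathcal L_0$.

Each step in Lemma 4.3 exhausts a loop. In Lemma 4.7, each stop exhausts a budget or the moving weight of a route, so the number of pieces is linear in the number of routes. The multigraph has polynomial size. Both random choices can be made by conditional expectations, since the retained weight is a weighted sum of conjunctions of independent bits.

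The recursion may use $\lambda_0$ as its load bound throughout. After each pairing or lifting, re-weight the current compounds or routes by a basic optimal solution of the linear program that maximizes their weight subject to this bound. This preserves (∗) and the validity of routes, and leaves at most $|E|$ members.

Walk lengths grow by a constant factor in each of $O(\log^*N)$ stages. So they remain polynomial, as do the bit lengths of the basic solutions. □

In Maximum Skew Disjoint Paths [17], an undirected graph has terminals $s_1,\dots,s_k$ and $t_1,\dots,t_k$. A path is *valid* if it joins $s_i$ to $t_j$ with $i\le j$. The goal is to find as many vertex-disjoint valid paths as possible.

**COROLLARY 4.11.** *Let $\nu^*$ be the fractional optimum of this problem. At least $\nu^*/(2\alpha_{\log^*k})$ vertex-disjoint valid paths can be found in polynomial time.*

PROOF. Move each terminal to a new leaf. Turn the paths of an optimal fractional packing into loops of half their weight, with key $i-1$ for a path from $s_i$. Apply Lemma 4.8, implemented as in Theorem 4.10.

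As in Lemma 4.2, we obtain a flow of value at least $\nu^*/(2\alpha_{\log^*k})$ along non-decreasing labels. It goes from leaves $s_i$ labeled at least $i-1$ to leaves $t_j$ labeled at most $j-1$. It uses no edge more than the packing did, so at most one unit passes through each vertex.

Every path with non-decreasing labels from such a source to such a sink is valid. An integral single-commodity maximum flow with unit vertex capacities therefore gives the required paths. □

## 5. LOWER BOUNDS

### 5.1 Open Markets and Pools

**THEOREM 5.1.** *On the line of Section 2, the open market has throughput at most 1. On the harmonic network, every pooling has throughput at most $\pi k/2$. Since $N=2k$, both bounds of Theorem 4.5 are tight up to constant factors.*

PROOF. Let $U$ be the set of towns in one pool, and fix an equilibrium. Some of the types of these towns may have been placed outside the pool. Let $X=\{s\in U:p(s)>s\}$. All sales occur at towns in $X$, and all purchases at towns in $U\setminus X$. So the pool's volume is the net flow from $X$ to $U\setminus X$.

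If $s\in X$, $t\in U\setminus X$ and $t<s$, then $p(t)\le t<s<p(s)$. By (E2), any link between them is saturated toward $s$. The volume is therefore at most
$$\sum_{s\in X}\ \sum_{t\in U\setminus X}\operatorname{sign}(t-s)\,u_{st},$$
where $u_{st}=0$ for absent links.

On the open line, the nonzero terms alternate between $+1$ and $-1$ from left to right. Their sum is at most 1.

On the harmonic network each term is $1/(t-s)$. Hilbert's inequality [14, §8.12] states that
$$\Big|\sum_{s\ne t}\frac{a_sb_t}{t-s}\Big|\le\pi\|a\|_2\|b\|_2.$$
The pool's volume is thus at most $\pi\sqrt{|X|\,|U\setminus X|}\le\pi|U|/2$. Summing over pools completes the proof. □

### 5.2 General Plans

We build a market in which every trade must pass through $n$ stages. A junction's price lets it serve only one stage, while the first best uses junctions almost equally for all stages.

Call a random increasing sequence of positive integers *$(r,\varepsilon)$-indistinguishable* if the laws of any two of its $r$-term subsequences are within total variation distance $\varepsilon$. The following construction is that of [15, 16]. We include a proof to control its size.

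**LEMMA 5.2.** *For $n\ge2$ there is an $(n,1/n)$-indistinguishable sequence $A_1<\dots<A_{2n}\le K$ with $\log^*K=O(n)$.*

PROOF. Let $b=4n^3$. If $U$ is uniform on $\{1,\dots,2nb\}$, the sequence $U+1,\dots,U+2n$ is $(1,1/b)$-indistinguishable.

Suppose $B$ is $(r,\varepsilon)$-indistinguishable and bounded by $K$. Given $B$, independently draw $U$ uniformly from $\{1,\dots,b^{K+1}\}$ and each $G_i$ uniformly from $\{1,\dots,b^{B_i}\}$. Put $A_i=U+G_1+\dots+G_i$.

Fix $i_0<\dots<i_r$. Given $B$, the term $A_{i_0}$ and the differences $A_{i_t}-A_{i_{t-1}}$ are independent. The first is $U$ plus an independent shift of at most $2b^K$. The $t$-th difference is $G_{i_t}$ plus an independent shift of at most $2b^{B_{i_t}-1}$. Their joint law is therefore within $2(r+1)/b$ of the law of $(U,G_{i_1},\dots,G_{i_r})$.

The latter law arises from that of $(B_{i_1},\dots,B_{i_r})$ by a randomization that does not depend on the indices. So $A$ is $(r+1,\varepsilon+4(r+1)/b)$-indistinguishable.

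After $n-1$ steps the error is at most $4n^2/b=1/n$. Each step replaces a bound $K\ge b$ by $2b^{K+1}\le2^{2^K}$, which adds at most 2 to $\log^*K$. □

**THEOREM 5.3.** *For every $n\ge2$ there is a market with $\log^*N=O(n)$ and $\mathrm{OPT}=1$ in which every plan has throughput at most $2/n$.*

PROOF. Take $A$ from Lemma 5.2. For $m=n,\dots,0$, let
$$Z^m=(A_1,\dots,A_m,\ A_{n+m+1},\dots,A_{2n}).$$
Each $Z^m$ is an $n$-term subsequence. The tuple $Z^{m-1}$ is obtained from $Z^m$ by increasing coordinate $m$.

The junctions are the increasing $n$-tuples from $\{1,\dots,K\}$. For each $m\ge1$ and each possible value $(z,z')$ of $(Z^m,Z^{m-1})$, join $z$ and $z'$ by a link whose capacity is the probability of that value. Attach two types to each junction $z$, by links of capacity 1:

- sellers of mass $\Pr[Z^n=z]$ and cost $z_n$;
- buyers of mass $\Pr[Z^0=z]$ and value $z_1-\frac12$.

There are at most $2K^n$ types, so $\log^*N=O(n)$. The random path $Z^n,\dots,Z^0$ joins a seller of cost $A_n$ to a buyer of value $A_{n+1}-\frac12>A_n$. Its law is a feasible collection of trades that uses all the supply. Hence $\mathrm{OPT}=1$.

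Take any plan and equilibrium. Let $\varphi(z)$ be the number of coordinates of $z$ that are at most $p(z)$. Sellers at $z$ trade only if $\varphi(z)=n$, and buyers only if $\varphi(z)=0$.

Suppose flow moves from junction $z$ to junction $z'$, with $\varphi(z')<\varphi(z)$. For each $m$ with $\varphi(z')<m\le\varphi(z)$,
$$z_m\le p(z)\le p(z')<z'_m.$$
Adjacent junctions differ in only one coordinate, so there is exactly one such $m$. Thus $\varphi$ drops by exactly one, and $(z,z')$ is a value of $(Z^m,Z^{m-1})$ with $m=\varphi(z)$.

The total capacity of the links on which such drops occur is at most
$$\sum_{m=1}^n\Pr[\varphi(Z^m)=m]\ \le\ \sum_{m=1}^n\Big(\Pr[\varphi(Z^0)=m]+\frac1n\Big)\ \le\ 2.$$
Every flow path from a seller to a buyer uses at least $n$ of these links. So the throughput is at most $2/n$. □

## 6. CONCLUSION

On undirected capacitated networks, pooling gives up a logarithmic factor of the first-best throughput in the worst case. Link quotas reduce the loss to a function of $\log^*N$, and cannot reduce it to a constant. Several questions remain.

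- *The exact rate:* The worst-case loss lies between $\Omega(\log^*N)$ and $2^{O(2^{\log^*N})}$. Replacing the factor $4^n$ in Lemma 4.7 by a constant would give $2^{O(\log^*N)}$.
- *All-or-nothing links:* Theorem 4.9 may offer part of a link. Does it hold for arbitrary capacities when each link must be shown in full or hidden?
- *Richer networks:* Our proof reverses walks, so it does not cover one-way links. Transport costs and the voltage law of electrical networks also lie outside our model.
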